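# Stabilizing arbitrarily many linear plants over a bounded number of channels with bounded loss bursts and acknowledgements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ discrete-time linear plants that receive their inputs over $M$ shared channels. Each channel loses at most $\ell$ consecutive packets, and a plant that receives no packet applies zero input. Suppose that every plant can be stabilized on a channel of its own. We show that, with acknowledgements and co-designed controllers, $\max\{1,\ell(\nu-1)\}$ channels suffice however large $N$ is. Here $\nu$ is a controllability index under data losses, and it is bounded in terms of $\ell$ and the number of unstable modes per plant. The bound is worst-case optimal up to a universal constant: for all $\ell\ge1$ and $\nu\ge2$ we construct plants that need more than $\ell\nu/128$ channels. Static scheduling logics need a number of channels proportional to $N$ for copies of any single-input plant with at least two unstable modes and no eigenvalue on the unit circle, whatever the controllers. For every $\ell\ge1$ and $N$ we also exhibit $N$ plants that need $N$ channels under static scheduling and one channel with acknowledgements.

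## 1. Introduction

A networked control system (NCS) often has more feedback loops than communication channels, so a *scheduling logic* must decide which plants are served at each instant. A static logic is fixed in advance, while a dynamic one reacts to events in the network. We ask how the number of channels $M$ must grow with the number of plants $N$ when packets can be lost.

Over an ideal network it need not grow at all if the controllers are designed together with the schedule, because reachable plants can be steered to zero one after another. See Zhang and Hristu-Varsakelis (2006) and Dasgupta and Kundu (2023). This argument requires inputs to arrive at prescribed instants, and data losses break it. Jungers et al. (2018) characterize controllability of one plant under losses, with inputs that may depend on the entire loss signal. For shared networks, Kundu and Quevedo (2020b) design periodic schedules and static gains under random losses. Bahraini et al. (2020) treat offline and online scheduling under state constraints through the windows scheduling problem, in which each loop consumes a positive share of the capacity.

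Our starting point is Dasgupta (2025), who adapts the contractive cycles of Kundu and Quevedo (2020a) to channels with at most $\ell$ consecutive losses. That work uses static logics, given gains and no acknowledgements. Its conditions require $M$ proportional to $N$ for identical plants, and it leaves co-design open. We know of no earlier capacity bound for general plants in this model that is independent of $N$.

We determine how far the linear growth can be improved.

(a) With acknowledgements and co-design, it disappears. If each plant can be stabilized on its own channel, then $\max\{1,\ell(\nu-1)\}$ channels suffice, where $\nu$ bounds the index of Definition 2 (Theorem 1). The plants may all be different, and no spectral assumption is needed.

(b) For $\nu\ge2$, no causal policy improves the worst case by more than a constant factor (Theorem 2).

(c) With a static logic, co-design does not remove the linear growth for a broad class of under-actuated plants (Theorem 3). The gap between static and acknowledgement-driven scheduling can be the largest possible, $N$ against $1$ (Theorem 4).

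The idea behind (a) is that the loss bound belongs to the channel, so different plants can exploit it jointly. A lone plant cannot count on any particular packet. But if $\ell+1$ plants each need one of $\ell+1$ consecutive packets, one of them succeeds. We arrange such contests in a tree. Simultaneous threats are familiar from positional games (Chvátal and Erdős, 1978), and our count of plants is the classical count for pebbling a tree (Paterson and Hewitt, 1970).

Section 2 poses the problem and Section 3 introduces the index. Section 4 contains the results, Section 5 an example and Section 6 our conclusions. The longer proofs are collected in Section 7.

*Notation.* $\mathbb N_0=\{0,1,\dots\}$, and $\mathbb Z_q$ denotes the integers modulo $q$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $X^+$ for the pseudoinverse. A *window* is a set of $\ell+1$ consecutive integers.

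## 2. Problem statement

The plants are
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad i=1,\dots,N,\quad t\in\mathbb N_0, \tag{1}$$
where no $A_i$ is Schur stable. The network is that of Dasgupta (2025).

- At each instant a scheduling logic $\gamma(t)$ assigns distinct plants to the $M$ channels, and an input is sent on each. A channel may idle, which has the same effect as sending zero.
- Channel $j$ has a loss signal $\kappa_j:\mathbb N_0\to\{0,1\}$. Its packet is *delivered* if $\kappa_j(t)=0$ and lost otherwise. A plant with no delivery at time $t$ has $u_i(t)=0$.
- An integer $\ell\ge1$ is given. The signals are *admissible* if each $\kappa_j$ has a zero in every window in $\mathbb N_0$.

A *policy* chooses $\gamma(t)$ and the transmitted inputs as functions of $t$, of all states up to time $t$, and of all losses up to time $t-1$. It has a *static logic* if $\gamma(t)$ depends on $t$ alone. A static logic need not be periodic, and its inputs may still use all the information above.

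**Definition 1.** A policy is *stabilizing* if there is a class $\mathcal{KL}$ function $\beta$ with $\|x_i(t)\|\le\beta(\|x_i(0)\|,t)$ for all $i$ and $t$, all initial states and all admissible loss signals. A plant is *individually stabilizable* if it has a stabilizing policy with $N=M=1$.

Individual stabilizability is necessary for any $M$. Indeed, a policy for the NCS yields one for plant $i$ if we simulate the other plants and give all channels the same loss signal.

**Problem 1.** Given individually stabilizable plants, how many channels does a stabilizing policy need? How many does it need if its logic is static?

## 3. Preliminaries

### 3.1 The unstable part of a plant

We drop the index $i$ when discussing one plant. Choose coordinates in which $A$ is block diagonal, with one Schur stable block and one block $F\in\mathbb R^{n\times n}$ whose eigenvalues have modulus at least one. We call $n$ the number of *unstable modes*. The corresponding part of the state obeys $z(t+1)=Fz(t)+Gu(t)$. With $\xi(t)=F^{-t}z(t)$, this becomes
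$$\xi(t+1)=\xi(t)+G_tu(t),\qquad G_t:=F^{-t-1}G. \tag{2}$$
Thus $\xi$ changes only at deliveries. For finite $S\subset\mathbb Z$ put
$$V(S)=\sum_{t\in S}\operatorname{Im}G_t,\qquad V(\emptyset)=\{0\}.$$

### 3.2 A controllability index under data losses

**Definition 2.** The *loss index* of a plant is the least $\nu$ such that $V(\{t_1,\dots,t_\nu\})=\mathbb R^n$ whenever $1\le t_{j+1}-t_j\le\ell+1$ for all $j$.

For $\ell=0$ this would be the usual controllability index of $(F,G)$. Its finiteness corresponds to practical controllability in the sense of Jungers et al. (2018). As in that work, linear recurrences are a useful tool. We need only the following standard property.

**Fact 1.** *Let $H\in\mathbb R^{k\times k}$ be invertible, let $y\in\mathbb R^k$, and let $p$ be a polynomial of degree at most $e$. Then $f(t)=p(H^ty)$ either vanishes on all of $\mathbb Z$ or has no $\binom{k+e}{k}$ consecutive zeros.*

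*Proof.* The map $p\mapsto p\circ H$ is linear and invertible on a space of dimension $\binom{k+e}{k}$. By the Cayley–Hamilton theorem, $f$ satisfies a linear recurrence of that order which can be run in both directions. ∎

**Lemma 1.**

(a) *An individually stabilizable plant has $\nu\le n\big(\binom{n+2\ell+2}{n}+\ell\big)$.*

(b) *An individually stabilizable plant with $n\le2$ has $\nu\le2$.*

(c) *Almost every plant with $d$ states and $m$ inputs has $\nu\le\lceil d/m\rceil$.*

The proof is in Section 7.1.

## 4. Main results

**Theorem 1.** *Let all plants in (1) be individually stabilizable, with loss indices at most $\nu$. If*
$$M\ge\max\{1,\ell(\nu-1)\},$$
*then there is a stabilizing policy whose scheduling logic depends only on time and on the acknowledgements of one channel.*

**Corollary 1.** *There is a number $M(n,\ell)$ such that any finite collection of plants, each with at most $n$ unstable modes, can be stabilized over $M(n,\ell)$ channels if and only if each plant is individually stabilizable. One may take $M(2,\ell)=\ell$.*

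The corollary follows from Theorem 1 and Lemma 1.

### 4.1 Designing the scheduling logic

Consider the tree whose nodes are the words $v$ over $\{0,\dots,\ell\}$ of length $|v|\le\nu-1$. Its root is the empty word $\varnothing$, and the children of $v$ are $v0,\dots,v\ell$. In *post-order*, the subtrees of $v0,\dots,v\ell$ are listed in turn, followed by $v$.

A *timetable* gives each node a window $W_v=\{\tau_v,\dots,\tau_v+\ell\}$. For words of length at most $\nu$, define
$$S(\varnothing)=\emptyset,\qquad S(vj)=S(v)\cup\{\tau_v+j\}.$$

**Lemma 2.** *If all loss indices are at most $\nu$, there is a timetable such that*

(i) *$V_i(S(v))=\mathbb R^{n_i}$ for every plant $i$ and every word $v$ of length $\nu$;*

(ii) *the windows lie in $\mathbb N_0$, are disjoint, and occur in post-order.*

*Proof.* For a word $j_1\cdots j_\nu$ write $t_h=\tau_{j_1\cdots j_{h-1}}+j_h$. Property (i) says that
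$$\Delta=\prod_{i=1}^N\ \prod_{j_1\cdots j_\nu}\det\Big(\sum_{h=1}^{\nu}G_{i,t_h}G_{i,t_h}^\top\Big)\ne0 .$$
Start with $\tau_\varnothing=0$ and $\tau_{vj}=\tau_v+j-\ell-1$. Then $t_h-t_{h+1}=\ell+1-j_{h+1}\in[1,\ell+1]$, so $\Delta\ne0$ by Definition 2.

These windows may overlap, so we move them one at a time, in post-order. With the other windows fixed, $\Delta$ is a polynomial in the entries of $F_1^{-\tau_v},\dots,F_N^{-\tau_v}$, and it is nonzero at the current $\tau_v$. Apply Fact 1 with $y$ the tuple of identity matrices and $H$ multiplication by $(F_1^{-1},\dots,F_N^{-1})$. It gives arbitrarily large $\tau_v$ with $\Delta\ne0$. Choose one that is nonnegative and beyond all windows already moved. At the end both properties hold. ∎

**Algorithm 1: $\mathrm{Play}(v,Q)$, run on channel 1.**

*Input:* a node $v$ and a set $Q$ of at least $\ell(\nu-1-|v|)+1$ plants.

1. If $|v|=\nu-1$, choose any $i\in Q$ and set $i_0=\dots=i_\ell=i$.
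2. Otherwise, for $j=0,\dots,\ell$, set $i_j=\mathrm{Play}(vj,\,Q\setminus\{i_0,\dots,i_{j-1}\})$.
3. For $j=0,\dots,\ell$, at time $t=\tau_v+j$ send to plant $i=i_j$ the input
$$u=-(\Pi G_{i,t})^+\,\Pi F_i^{-t}z_i(t), \tag{3}$$
where $\Pi$ is the orthogonal projection onto $V_i(S(v))^\perp$. At the first acknowledged delivery, stop sending and return $i_j$.

**Lemma 3.** *Under every admissible loss signal, $\mathrm{Play}(v,Q)$ returns a plant $i\in Q$ with $\xi_i\in V_i(S(v))$. It serves only plants in $Q$, and only in the windows of the subtree of $v$.*

*Proof.* We use induction from the leaves. We claim that $\xi_{i_j}\in V_{i_j}(S(vj))$ for all $j$ when $W_v$ begins.

At a leaf this is Lemma 2(i). At any other node, each recursive call receives at least $|Q|-\ell$ plants, which is enough. By Lemma 2(ii), the calls run one after another and end before $W_v$. Plant $i_j$ is excluded from the later calls, so $\xi_{i_j}$ stays constant after it is returned. This proves the claim.

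Now $V_i(S(vj))=V_i(S(v))+\operatorname{Im}G_{i,t}$ for $t=\tau_v+j$. For $i=i_j$ we therefore have $\Pi\xi_i\in\operatorname{Im}(\Pi G_{i,t})$, and delivery of (3) makes $\Pi\xi_i=0$. A lost packet changes nothing. Since $W_v$ is a window, some packet is delivered. ∎

At the root $V_i(S(\varnothing))=\{0\}$. Hence, **among any $\ell(\nu-1)+1$ plants, one channel can drive the unstable part of some plant exactly to zero.** The losses decide which plant this is. We repeat the procedure until at most $\ell(\nu-1)$ plants remain, and give each of them a channel. Section 7.2 completes the proof of Theorem 1.

**Remark 1.** Exact cancellation is not needed in operation. Suppose each plant is individually stabilized by a static gain. Run the last stage with these gains for a fixed time, long enough that every plant's transition matrix from time $0$ has norm at most $1/2$ under all admissible losses. Then restart the whole scheme. The schedule and the gains depend only on time and acknowledgements, so finitely many transition matrices occur over a cycle. The closed loop is therefore uniformly exponentially stable. It remains so under sufficiently small errors in $(A_i,B_i)$, and bounded disturbances give bounded states.

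### 4.2 A matching lower bound

**Theorem 2.** *For all $\ell\ge1$ and $\nu\ge2$ there is a plant with $\nu^2(\ell+1)$ states and loss index $\nu$, individually stabilizable by a static gain, such that every stabilizing policy for $N\ge\ell(\nu-1)$ copies of it has*
$$M>\ell\nu/128 .$$
*This holds even if all channels are known to have the same loss signal.*

The worst-case number of channels for individually stabilizable plants of index at most $\nu$, with $\nu\ge2$, is thus $\Theta(\ell\nu)$.

### 4.3 Lower bounds for static logics

**Theorem 3.** *Suppose that no $A_i$ has an eigenvalue on the unit circle and that*
$$\operatorname{Im}G_{i,0}\cap\dots\cap\operatorname{Im}G_{i,\ell}=\{0\}\quad\text{for all } i. \tag{4}$$
*Then there are constants $c_i>0$, each depending only on $(A_i,B_i)$ and $\ell$, such that every stabilizing policy with a static logic has $M\ge\sum_i c_i$.*

Condition (4) holds for every individually stabilizable single-input plant with $n\ge2$. Otherwise all the $\operatorname{Im}G_t$ would be the same line, contradicting Lemma 1(a).

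**Theorem 4.** *For all $\ell\ge1$ and $N\ge2$ there is a plant with $\ell+1$ states and $\ell$ inputs, individually stabilizable by a static gain, such that $N$ copies of it*

(a) *have no stabilizing policy with a static logic if $M<N$;*

(b) *have a stabilizing policy with $M=1$ that uses acknowledgements.*

The lower bounds in Theorems 2–4 are proved by constructing unbounded trajectories. They therefore do not depend on the uniformity in Definition 1.

**Remark 2.** Theorem 1 needs co-design as well as acknowledgements. For $N$ identical scalar plants with a fixed gain satisfying $0<|A+BK|<1<|A|$, each step multiplies $\prod_i|x_i|$ by at least $|A|^{N-M}|A+BK|^M$. This forces $M$ to grow linearly under any logic.

The same product shows that the cycle inequality of Dasgupta (2025) needs an extra term for the growth during losses that occur while a plant holds a channel. Take $N=2$, $M=\ell=1$, $A=2$ and $A+BK=1/5$. The hypothesis of Corollary 1 there reads $\ln25>2\ln4$, which holds. Yet if every second packet is lost, $|x_1x_2|$ grows by a factor of at least $8/5$ every two steps under any logic. Our proofs do not use that inequality.

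## 5. Numerical example

Let $\ell=1$, and take identical plants with
$$A=\frac85\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad B=\frac85\begin{pmatrix}1\\-1\end{pmatrix},\qquad K=\begin{pmatrix}-\frac8{13}&-1\end{pmatrix}.$$
Both $A+BK$ and $A(A+BK)$ have zero second column and upper left entry $-64/65$. So $K$ stabilizes the plant on its own channel.

This is the plant of Section 7.5 with $a=8/5$ and $h=64/65$. Since $(65/64)^{31}<13/8$, condition (10) there holds for $N=31$. A static logic therefore needs 31 channels for 31 copies, whatever the controllers. By Corollary 1, one channel with acknowledgements stabilizes any number of copies.

## 6. Concluding remarks

Under bounded loss bursts, acknowledgements and co-design reduce the worst-case number of channels for individually stabilizable plants from $N$ to $\Theta(\ell\nu)$, for $\nu\ge2$ and large $N$.

The result concerns stability. Our policy can have very large transients and correspondingly small robustness margins. Some deterioration is unavoidable, since some plant must wait about $N/M$ steps for its first packet. The best trade-off between channels and transients remains open. So do the exact constant between Theorems 1 and 2 and the worst case among single-input plants.

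## 7. Proofs of our results

### 7.1 Proof of Lemma 1

(a) Fix $w\ne0$, and put
$$w_t=(F^{-t})^\top w,\qquad f(t)=\prod_{j=0}^\ell\|G_{t+j}^\top w\|^2 .$$
Suppose that $f\equiv0$. Then the signal with $\kappa(t)=0$ exactly when $G_t^\top w=0$ is admissible. By (2), $w_t^\top z(t)$ is constant under this signal, whatever inputs are sent.

Choose $T$ with $\beta(1,T)\le1/2$. For $s\ge0$, run the stabilizing policy against $\kappa(s+\cdot)$, starting from $z(0)=w_s/\|w_s\|$ with zero stable part. Then
$$\|w_s\|=w_{s+T}^\top z(T)\le\tfrac12\|w_{s+T}\|.$$
So $\|w_{kT}\|\ge2^k\|w\|$ for all $k$. This is impossible, because $F^{-1}$ has spectral radius at most one.

Hence $f\not\equiv0$. Put $D=\binom{n+2\ell+2}{n}$. By Fact 1, every interval of $D+\ell$ integers contains a window throughout which $G_t^\top w\ne0$.

Take $n(D+\ell)$ instants with gaps in $[1,\ell+1]$, and split them into $n$ consecutive groups of equal size. Each group meets every window lying between its first and last elements. If the earlier groups span a proper subspace, take $w\ne0$ orthogonal to it. The next group then contains a $t$ with $G_t^\top w\ne0$, so the dimension increases. After $n$ groups it equals $n$.

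(b) By (a), $G\ne0$. If $\operatorname{rank}G=n$, then $\nu=1$. Otherwise $n=2$ and each $\operatorname{Im}G_t$ is a line. If $\operatorname{Im}G_t=\operatorname{Im}G_{t+g}$ for some $1\le g\le\ell+1$, the instants $t,t+g,t+2g,\dots$ span only this line, contradicting (a). So $\nu=2$.

(c) Let $k=\lceil d/m\rceil$. For each of the finitely many gap patterns, the condition
$$\operatorname{rank}\big[A^{t_k-t_1}B\ \cdots\ A^{t_k-t_{k-1}}B\ \ B\big]=d$$
fails only on an algebraic set. To see that this set is proper, take $A$ diagonal with distinct positive entries. Let the columns of $B$ be the indicator vectors of $m$ disjoint sets, each of size at most $k$, that cover the coordinates. The matrix then splits into generalized Vandermonde blocks, each of full row rank. Finally, projecting the rank condition onto the unstable part gives $V(\{t_1,\dots,t_k\})=\mathbb R^n$. ∎

### 7.2 Proof of Theorem 1

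Fix a timetable from Lemma 2, and let $Q=\{1,\dots,N\}$. While $|Q|>\ell(\nu-1)$, run $\mathrm{Play}(\varnothing,Q)$ until the end of $W_\varnothing$, remove the returned plant from $Q$, and reset the clock. Resetting is legitimate because the plants are time-invariant and shifts of admissible signals are admissible.

This stage ends at a time $T_0$ that does not depend on the states or the losses. Its inputs are linear in the plant's own state, with gains from a finite set. Hence there is a constant $C$ with $\|x_i(t)\|\le C\|x_i(0)\|$ for all $i$ and all $t\le T_0$.

By Lemma 3, a removed plant has $z_i=0$. It receives no further input, so its state decays exponentially.

From time $T_0$ on, give each of the at most $\ell(\nu-1)\le M$ remaining plants its own channel and its individual policy. If $\beta_i$ is the bound for that policy, then $\|x_i(t)\|\le\beta_i(C\|x_i(0)\|,t-T_0)$ for $t\ge T_0$.

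These finitely many estimates are dominated by a single $\mathcal{KL}$ function. ∎

### 7.3 Proof of Theorem 2

We construct a plant whose controller, on its own channel, gains a factor of order $\varepsilon$ every $\nu(\ell+1)$ steps, which just offsets the instability. We then show that, for order $\ell\nu$ copies at once, the losses can make each such factor cost order $\nu$ deliveries.

**Step 1: the input directions.** Let $q=\nu(\ell+1)$. Split $\mathbb Z_q$ into $\nu$ *phases* by $\phi(p)=\lfloor p/(\ell+1)\rfloor$ for $0\le p<q$. With $e_0,\dots,e_{\nu-1}$ the standard basis of $\mathbb R^\nu$, put
$$b_p=e_{\phi(p)}+\varepsilon g_p,\qquad \|g_p\|\le1,\quad 0<\varepsilon<2^{-q-1}.$$

For each $E\subset\mathbb Z_q$ of size $\nu$, fix one representative of $E$ in every phase that $E$ meets. Write $\bar p$ for the representative in the phase of $p$. Consider the $\nu$ vectors given by $e_{\phi(p)}$ for the representatives and by $g_p-g_{\bar p}$ for the other $p\in E$. Their determinant is a nonzero polynomial in the $g_p$. Choose the $g_p$, independently of $\varepsilon$, so that all these finitely many determinants are nonzero.

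Let $C_p$ be the sum of the coefficients in the phase of $p$. Then
$$\sum_{p\in E}c_pb_p=\sum_{p=\bar p}C_pb_p+\sum_{p\ne\bar p}\varepsilon c_p(g_p-g_{\bar p}).$$
The vectors $b_p$ and $g_p-g_{\bar p}$ on the right converge to a basis as $\varepsilon\to0$. Their largest coefficient has modulus at least $(\varepsilon/\nu)\max_p|c_p|$. So there is a constant $c_*>0$ such that, for all small $\varepsilon$,
$$\Big\|\sum_{p\in E}c_pb_p\Big\|\ge\sigma\max_{p\in E}|c_p|\quad\text{whenever }|E|\le\nu,\qquad \sigma:=c_*\varepsilon\le1. \tag{5}$$

**Step 2: the plant.** We use the standard cyclic representation of a periodic system (Bittanti and Colaneri, 2009). The state has blocks $x^p\in\mathbb R^\nu$ and the input has entries $u^p\in\mathbb R$, for $p\in\mathbb Z_q$. The dynamics are
$$x^{p+1}(t+1)=a\big(x^p(t)+b_pu^p(t)\big),\qquad a=(2^{q+1}\varepsilon)^{-1/q}>1 .$$
All eigenvalues have modulus $a$. The blocks $\xi^p(t)=a^{-t}x^{p+t}(t)$ satisfy
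$$\xi^p(t+1)=\xi^p(t)+b_{p+t}\,a^{-t}u^{p+t}(t). \tag{6}$$
Thus $V(S)=\bigoplus_p\operatorname{span}\{b_{p+t}:t\in S\}$. Any $\nu$ instants with gaps in $[1,\ell+1]$ are distinct modulo $q$, so they span by (5). Fewer instants cannot span. Hence the loss index is $\nu$.

Use the static gain $u^p=-e_{\phi(p)}^\top x^p$. A delivery at time $t$ multiplies $\xi^p$ by the projection that erases coordinate $\phi(p+t)$, plus a matrix of norm at most $\varepsilon$. While $p+t$ runs through $0,\dots,q-1$, every phase contains a delivery, so the projections multiply to zero. The actual product therefore has norm at most
$$(1+\varepsilon)^q-1\le2^q\varepsilon=\tfrac12a^{-q}.$$
Hence $a^t\xi^p(t)$ decays exponentially, uniformly in the losses. The gain stabilizes the plant individually.

**Step 3: protecting one copy.** Put
$$J=\lfloor\nu/2\rfloor,\qquad L=\lceil J/2\rceil,\qquad P=J+1-L,\qquad \eta=\sigma/(8L).$$
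For $y\in\mathbb R^\nu$ and $s\in\mathbb Z_q$, let $d_j(y;s)$ be the distance from $y$ to the set of linear combinations of at most $j$ vectors $b_p$ with $p\ne s$. Directly from the definition,
$$d_j(y;s)\le\|y\|,\qquad d_{j-1}(y+cb_p;s)\ge d_j(y;s)\quad(p\ne s,\ c\in\mathbb R). \tag{7}$$
The next lemma uses a quantitative form of the uniqueness argument for sparse representations (Donoho and Elad, 2003).

**Lemma 4.** *If $d_{J-L}(y;s)\ge\rho>0$, then either $d_J(y;s)\ge\eta\rho$, or there are $P$ distinct residues $s'$ with $d_J(y;s')\ge\eta\rho$.*

*Proof.* Suppose the first alternative fails. Then there is $\hat y=\sum_{p\in E}c_pb_p$ with $|E|=J$, $s\notin E$ and $\|y-\hat y\|<\eta\rho$.

At least $P$ of the coefficients have modulus at least $\rho/(4L)$. Otherwise $L$ of them would be smaller than this. Since $\|b_p\|\le2$, deleting those terms would give $d_{J-L}(y;s)<\eta\rho+\rho/2\le\rho$.

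Let $s'$ index one of the large coefficients, and let $y'$ be a combination of at most $J$ vectors other than $b_{s'}$. Then $\hat y-y'$ involves at most $2J\le\nu$ vectors and has coefficient $c_{s'}$ at $b_{s'}$. By (5),
$$\|y-y'\|\ge\frac{\sigma\rho}{4L}-\eta\rho=\eta\rho.\qquad∎$$

**Step 4: protecting many copies.** Let $r=\lceil\ell/2\rceil$. Call $R\subset\mathbb Z_q$ *thin* if it contains no $r+1$ cyclically consecutive residues.

Suppose $R$ is thin and $R\cup\{s\}$ is not. Then the maximal runs of $R$ on the two sides of $s$ have total length at least $r$. Each run has two ends, so there are at most $2|R|/r$ such residues $s$. Put $N_0=\lceil rP/2\rceil\le\ell(\nu-1)$. Since $2(N_0-1)/r<P$, we obtain:

$(\ast)$ *If $R$ is thin and $|R|<N_0$, then among any $P$ residues there is one whose addition keeps $R$ thin.*

Fix any policy, and follow $N_0$ of the copies. Write $y_i$ for the block $\xi^0$ of copy $i$, and start it at $b_0$. Set all other initial data to zero. Copy $i$ *guards* a residue $s_i$, initially $0$. We keep the set of guarded residues thin. Since $J+1\le\nu$, (5) gives $d_J(y_i(0);s_i)\ge\sigma$.

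We build one loss signal for all channels, starting formally from a loss-free instant $t=-1$. After a loss-free instant $t$, the next one is the latest instant in $\{t+1,\dots,t+\ell+1\}$ whose residue is unguarded. By thinness it exists and is at least $t+\ell+1-r$. The signal is therefore admissible.

We maintain the following invariant. After copy $i$ has had $kL+j$ deliveries, with $0\le j<L$,
$$d_{J-j}(y_i;s_i)\ge\sigma\eta^k. \tag{8}$$
By (6), a delivery adds to $y_i$ a multiple of some $b_p$ with $p\ne s_i$. By (7), this advances $j$ by one in (8).

When $j$ reaches $L$, apply Lemma 4. In the first alternative, keep $s_i$. In the second, apply $(\ast)$ to the residues guarded by the other copies, and move $s_i$ to one of the $P$ residues offered by the lemma. In both cases (8) holds with $(k+1,0)$ in place of $(k,j)$, and the guarded set stays thin. If several copies reach $j=L$ together, treat them one at a time before choosing the next loss-free instant.

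**Step 5: counting.** Let $D_i(T)$ be the number of deliveries to copy $i$ before time $T$. Then $\sum_iD_i(T)\le MT/(\ell+1-r)$. By (7) and (8), $\|x_i(T)\|\ge a^T\sigma\eta^{D_i(T)/L}$. Therefore
$$\prod_{i=1}^{N_0}\|x_i(T)\|\ge\sigma^{N_0}\Big(a^{N_0}\eta^{M/(L(\ell+1-r))}\Big)^T .$$
If the states stay bounded, then
$$M\ge\theta\,\frac{N_0L(\ell+1-r)}{q}\ge\theta\cdot\frac{r(\ell+1-r)}{\ell+1}\cdot\frac{LP}{2\nu},\qquad \theta:=\frac{\ln a^q}{\ln(1/\eta)}. \tag{9}$$
We have
$$r(\ell+1-r)\ge\frac{\ell(\ell+2)}4,\qquad LP\ge\frac{J(J+2)}4\ge\frac{(\nu-1)(\nu+3)}{16}>\frac{\nu^2}{16}.$$
So the last factor multiplying $\theta$ in (9) exceeds $\ell\nu/128$, and it does not depend on $\varepsilon$. Both $a^q$ and $1/\eta$ are constant multiples of $1/\varepsilon$, so $\theta\to1$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$ gives $M>\ell\nu/128$. ∎

### 7.4 Proof of Theorem 3

Fix plant $i$. Since $F^{-1}$ is Schur stable, there are a norm $|\cdot|$ and a number $\lambda>1$ with $|Fy|\ge\lambda|y|$ for all $y$. By (4) and compactness, there is $\delta\in(0,1]$ such that, in this norm,
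$$\max_{0\le j\le\ell}\operatorname{dist}(F^{j+1}y,\operatorname{Im}G)\ge\delta|y|\qquad\text{for all }y .$$

Take $z(0)\ne0$. We build a loss signal, common to all channels, in consecutive segments. Suppose a segment starts at time $t$.

- If plant $i$ is not scheduled at $t$, the segment is the single loss-free instant $t$. Then $|z(t+1)|\ge\lambda|z(t)|$.
- Otherwise take a maximizing $j$ for $y=z(t)$. Lose the packets at $t,\dots,t+j-1$, and end the segment with the loss-free instant $t+j$. Then $|z(t+j+1)|\ge\delta|z(t)|$, whatever input is sent.

The signal is admissible. Let $\alpha_i(T)$ count the instants before $T$ at which plant $i$ is scheduled. At every segment boundary $T$,
$$|z(T)|\ge\lambda^T(\delta\lambda^{-\ell-1})^{\alpha_i(T)}|z(0)| .$$
The boundaries are at most $\ell+1$ apart, so boundedness forces
$$\liminf_{T\to\infty}\frac{\alpha_i(T)}T\ge c_i:=\frac{\ln\lambda}{\ln(\lambda^{\ell+1}/\delta)}>0 .$$
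The loss signal depends on $i$. Because the logic is static, the counts $\alpha_i(T)$ do not depend on the signal. We may therefore add these bounds, and $\sum_i\alpha_i(T)\le MT$ finishes the proof. ∎

### 7.5 Proof of Theorem 4

Let $X$ be the space of real vectors $(x^p)_{p\in\mathbb Z_{\ell+2}}$ with zero sum, and let $U=\{u\in X:u^0=0\}$. These spaces have dimensions $\ell+1$ and $\ell$. The plant is
$$x^p(t+1)=a\big(x^{p+1}(t)+u^{p+1}(t)\big),\qquad x\in X,\quad u\in U .$$
Put $h=(a^{-1}+\dots+a^{-\ell-1})^{-1}$. As $a$ increases from $1$, the number $h$ increases continuously from $1/(\ell+1)$ to infinity. We can thus choose $a>1$ with $h<1$ and
$$N\ln(1/h)<\ln(a/h). \tag{10}$$

*Individual stabilization.* Choose $u$ so that $(x+u)^p=-ha^{-p}x^0$ for $p=1,\dots,\ell+1$. By the definition of $h$, this is a static gain with values in $U$. If consecutive deliveries occur at $t$ and $t+p$, then $x^0(t+p)=-hx^0(t)$. At times $t+1,\dots,t+p$ the state is bounded by a constant times $|x^0(t)|$. So the state decays exponentially, uniformly in the losses.

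*Part (a).* Fix a static logic and a copy $i$ with $x^0(0)\ne0$. We build a loss signal common to all channels, starting with the loss-free instant $t=0$. Let $y=x(t)+u(t)$, where $u(t)$ is the input actually applied. Then $y^0=x^0(t)$. There are two cases.

- Copy $i$ is unscheduled at some $t'\in\{t+1,\dots,t+\ell+1\}$. Make $t'$ and $t+\ell+2$ loss-free, and lose the other packets in between. No input reaches the copy before $t+\ell+2$, so $x^0(t+\ell+2)=a^{\ell+2}x^0(t)$. Continue from $t+\ell+2$.
- Copy $i$ is scheduled throughout $\{t+1,\dots,t+\ell+1\}$. Since $|y^0|\le\sum_{p=1}^{\ell+1}|y^p|$, some $p\in\{1,\dots,\ell+1\}$ has $a^p|y^p|\ge h|y^0|$. Make $t+p$ the next loss-free instant. Then $|x^0(t+p)|\ge h|x^0(t)|$. Continue from $t+p$.

The signal is admissible. Let $I_i(T)$ count the instants in $\{1,\dots,T\}$ at which copy $i$ is unscheduled. They all lie in segments of the first kind. Hence, at the end $T$ of any segment,
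$$|x^0(T)|\ge a^{I_i(T)}h^{T-I_i(T)}|x^0(0)|.$$
The segments have bounded length, so boundedness of the state and (10) give
$$\limsup_{T\to\infty}\frac{I_i(T)}T\le\frac{\ln(1/h)}{\ln(a/h)}<\frac1N$$
for every $i$. But $M<N$ implies $\sum_iI_i(T)\ge T$, a contradiction.

*Part (b).* Use the coordinates $\xi^p(t)=a^{-t}x^{p-t}(t)$. A delivery at time $t$ can replace $\xi$ by any vector of $X$ with the same entry at the residue $t$ modulo $\ell+2$.

Take two copies. Serve the first until a delivery is acknowledged, sending inputs that leave its $\xi$ supported on two residues, one of which is the current residue. Call the resulting two-element set $E_1$. Do the same for the second copy, with a set $E_2\ne E_1$. This is possible because there are $\ell+1\ge2$ choices for the other residue.

Now $|E_1\cap E_2|\le1$. Every window omits exactly one residue, so within $\ell+2$ steps there begins a window that avoids $E_1\cap E_2$. At each instant of this window, at least one of the two copies has a zero entry at the current residue. Send such a copy the input that makes its state zero. One of these packets is delivered.

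Repeat until one copy remains, and give it the channel with the static gain above. The first stage has bounded duration and uses finitely many linear gains, so the estimate of Section 7.2 applies. ∎
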